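\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{\left\vert #1\right\rangle}
\begin{document}

\title{A square-root law for the weakly coupled sender\\
of a bosonic multiple access channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Wilde found an achievable rate region for entanglement-assisted
classical communication over the lossless beamsplitter multiple access
channel. As the transmissivity $\eta$ of one sender tends to zero, her rate in
that region is of order $\eta\ln(1/\eta)$. We ask how fast her capacity
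actually vanishes. For fixed average photon budgets $N_a$ and $N_b$, we prove
that it is asymptotic to $2\kappa\sqrt{\eta N_aN_b}$, where $\kappa$ is a
universal constant. The asymptotic capacity is the same with and without
entanglement between each sender and the receiver. Next, we determine the
leading-order trade-off with the other sender: if he communicates at the rate
that $N_0<N_b$ photons would support on a noiseless line, then $N_b$ is
replaced by $N_b-N_0$. The converse covers arbitrary non-Gaussian codes that are
entangled across channel uses. It reduces the beamsplitter to a commuting phase
interaction and then removes vacuum and thermal fluctuations with a
transportation inequality. We characterize $\kappa$ by a variational formula and
prove that it lies between $1.62$ and $1.92$ bits, but we do not find its exact
value. It follows that, at weak coupling, an unassisted code outperforms the
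Xu-Wilde strategy by an unbounded factor.
\end{abstract}

Entanglement between a sender and a receiver reduces the classical capacity of
a quantum channel to a single-letter formula~\cite{BSST02}. With two senders,
Hsieh, Devetak, and Winter characterized the capacity region by a regularized
formula~\cite{HDW08}, which is hard to evaluate even for the simplest optical
model. In that model Alice and Bob feed the two ports of a beamsplitter,
\begin{equation}
\hat c=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat b,\qquad
\hat e=-\sqrt{1-\eta}\,\hat a+\sqrt{\eta}\,\hat b,
\tag{1}\label{eq:bs}
\end{equation}
Charlie receives $\hat c$, and $\hat e$ is lost. Xu and Wilde computed the rates
that result when each sender shares two-mode squeezed vacua with Charlie. They
plotted these rates against $\eta$ and left their optimality open~\cite{XW11}.

Later work settled the sum rate: Shi and Zhuang proved that Gaussian
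entanglement maximizes it~\cite{SZ21}. The individual rates are less well
understood. Shi \textit{et al}.~\cite{SHGZZ21} and Shen and Bloch~\cite{SB26}
studied achievable regions in the presence of thermal noise. The outer bounds
on Alice's rate in Refs.~\cite{YS05,SHGZZ21} let Charlie undo the beamsplitter,
and so they do not vanish even when Alice is disconnected. It is also known that
Bob's choice of state matters to Alice. Yen and Shapiro showed that squeezing by
one sender can raise the rate of the other~\cite{YS05}, and
Refs.~\cite{CKCH09,AB22} develop this effect.

The present paper looks at the edge $\eta\to0$ of the Xu-Wilde plots. How much
can a barely connected sender transmit, what does it cost the other sender, and
does entanglement help her? We have not found this limit of the capacity region
treated in the literature. We answer these questions to leading order, for the
lossless channel~\eqref{eq:bs} with fixed average photon budgets, in three
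steps:

\begin{enumerate}
\item Entropy bounds for a bilinear phase interaction, which define a constant
$\kappa$.

\item An outer bound, valid for all $0<\eta<1$ and all entanglement-assisted
codes.

\item A burst code in which Alice needs no entanglement and which meets the outer
bound to leading order.
\end{enumerate}

Together they show that Alice's largest rate is
\[
\bigl(2\kappa+o(1)\bigr)\sqrt{\eta N_a(N_b-N_0)}
\]
when Bob's rate is $2g(N_0)$ with assistance, or $g(N_0)$ without it. Here
$0\le N_0<N_b$ and $g(N)\equiv(N+1)\ln(N+1)-N\ln N$. All rates and entropies are
in nats.

The reason for the square root is simple. A pulse of $M$ photons from Alice
displaces Bob's field by about $\sqrt{\eta M}$, and a nonclassical $M$-photon
state of Bob's field can resolve a displacement of about $1/\sqrt M$. Thus two
simultaneous pulses with $M\sim\eta^{-1/2}$ convey about one nat, and the budgets
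pay for such pulses in a fraction $\sim\sqrt\eta$ of the modes. Power control of
this kind is familiar from the classical interference channel~\cite{Costa11}.

The main work is the converse. Our starting point is the bound of D\"ur
\textit{et al}.~\cite{DVCLP01} and Childs \textit{et al}.~\cite{CLVV03} on the
rate at which a product Hamiltonian generates entanglement. That bound involves
second moments of the fields, so it counts vacuum fluctuations and Bob's own data
as resources for Alice. We show that neither is one. Either contribution can be
written as a Gaussian vector, and a Gaussian vector generates entanglement at
first order only to the extent that the other party can predict it. Transportation
inequalities supply both the decomposition and the limit on prediction. Polyanskiy
and Wu used such inequalities in a related way for the classical interference
channel~\cite{PW16}.

\section{The Entropy of a Bilinear Phase}
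\label{sec:phase}

This section defines $\kappa$ and proves the two facts about it that we need.
Let $X$ and $Y$ be independent random vectors in $\R^d$ with laws $p$ and $q$.
The function $e^{ix\cdot y}$ is a unit vector in $L^2(p)\otimes L^2(q)$, and we
write $S(X,Y)$ for its entropy of entanglement. For finitely supported vectors,
\begin{equation}
S(X,Y)=H\Bigl(\sum_x p(x)\,\psi_x\Bigr),\qquad
\ket{\psi_x}\equiv\sum_y\sqrt{q(y)}\,e^{ix\cdot y}\ket y .
\label{eq:S}
\end{equation}
Clearly $S(X,Y)=S(Y,X)$ and $S(\tau X,Y)=S(X,\tau Y)$ for real $\tau$. If $X$ and
$Y$ are defined on probability spaces $\Omega$ and $\Omega'$, then $S(X,Y)$ is
also the entropy of entanglement of $e^{iX(\omega)\cdot Y(\omega')}$ in
$L^2(\Omega)\otimes L^2(\Omega')$, because the two descriptions differ by local
isometries. We define
\begin{equation}
\kappa\equiv\sup\frac{S(X,Y)}{\sqrt{\E|X|^2\,\E|Y|^2}},\qquad
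\alpha\equiv\max_{u\ge0}\frac{u}{\cosh(u/2)}=1.3254\ldots,
\label{eq:kappa}
\end{equation}
where the supremum runs over all $d$ and all finitely supported $X,Y$ with
nonzero second moments. In bits, $\alpha$ is the constant $1.9123$ of
Ref.~\cite{DVCLP01}.

Call a random vector $U$ \emph{$v$-sub-Gaussian} if
$\E e^{u\cdot U}\le e^{v|u|^2/2}$ for all $u\in\R^d$. This implies
$\E|U|^2\le dv$.

\begin{lemma}[Entangling Rate]\label{lem:rate}
Let $U_0,U:\Omega\to\R^d$ and $V:\Omega'\to\R^d$ be defined on finite probability
spaces, and put $f(s)\equiv S(U_0+sU,V)$. Then $f$ is continuous, and at all but
finitely many $s\in[0,1]$ it is differentiable with
\begin{equation}
|f'(s)|\le\alpha\sqrt{\E|U|^2\,\E|V|^2}.
\label{eq:rate1}
\end{equation}
If $U$ is $v$-sub-Gaussian, then at the same points
\begin{equation}
|f'(s)|^2\le 8v\sqrt{2d\,f(s)}\;\E|V|^2 .
\label{eq:rate2}
\end{equation}
\end{lemma}

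\begin{proof}
The argument for~\eqref{eq:rate1} is that of Ref.~\cite{CLVV03}. We give it in
Appendix~\ref{sec:appendix}, together with the proof of~\eqref{eq:rate2}.
\end{proof}

\medskip
The following approximation lets us pass from finite to general probability
spaces. Let $X_k$ and $Y_k$ be the conditional expectations of square-integrable
vectors $X$ and $Y$ on increasing finite partitions of $\Omega$ and $\Omega'$,
chosen so that $X_k\to X$ and $Y_k\to Y$ in $L^2$. Then
$e^{iX_k\cdot Y_k}\to e^{iX\cdot Y}$ in $L^2$, so the reduced states converge in
trace norm. Lower semicontinuity of the entropy gives
\begin{equation}
S(X,Y)\le\liminf_k S(X_k,Y_k).
\label{eq:lsc}
\end{equation}
By Jensen's inequality, conditioning does not increase second moments and
preserves the $v$-sub-Gaussian property.

\begin{theorem}[The Constant]\label{thm:kappa}
All independent square-integrable vectors $X,Y$ satisfy
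\begin{equation}
S(X,Y)\le\kappa\sqrt{\E|X|^2\,\E|Y|^2}.
\label{eq:general}
\end{equation}
Moreover,
\begin{equation}
1.1246\ldots=\ln\frac{16}{3\sqrt3}\le\kappa\le\alpha=1.3254\ldots
\end{equation}
\end{theorem}

\begin{proof}
Integrating~\eqref{eq:rate1} with $U_0=0$ gives $\kappa\le\alpha$, and
\eqref{eq:general} follows from~\eqref{eq:lsc}. For the lower bound, let $X$ and
$Y$ be centered scalar Gaussians of variance $b$. The reduced state on the side of
$Y$ is unitarily equivalent to a pure Gaussian wave packet of position variance
$b$ that has received a random momentum kick of variance $b$. This is a Gaussian
state with variances $b$ and $b+1/(4b)$. Its entropy is $g(\nu)$, where
$(\nu+1/2)^2=b^2+1/4$. For $b=2/3$ we get $\nu=1/3$, and~\eqref{eq:general} gives
$\kappa\ge\frac32g(1/3)=\ln(16/3^{3/2})$.
\end{proof}

\medskip
The next theorem says that at weak coupling one may subtract a Gaussian vector
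from each side before applying~\eqref{eq:general}. It is essential that the
Gaussian vector need not be independent of the remainder.

\begin{theorem}[Removal of Gaussian Components]\label{thm:removal}
Let $X=X'+G$ and $Y=Y'+G'$ in $\R^d$, where the pair $(X',G)$ is independent of
the pair $(Y',G')$. Suppose that $G$ and $G'$ are centered Gaussians with
covariances at most $L\cdot I$, and that $X,X',Y,Y'$ have second moments at most
$dL$. Then for every $\tau>0$,
\begin{equation}
S(\tau X,Y)\le\kappa\tau\sqrt{\E|X'|^2\,\E|Y'|^2}+8d\,(\tau L)^{5/4}.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:lsc} it suffices to treat finite probability spaces, with $G$ and
$G'$ assumed only to be $L$-sub-Gaussian. Put $f(s)\equiv S(X'+sG,\tau Y')$ for
$s\in[0,1]$. The vector $X'+sG$ is a convex combination of $X'$ and $X$, so its
second moment is at most $dL$. Theorem~\ref{thm:kappa} then gives
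$f(s)\le\alpha\tau dL$. Inserting this in~\eqref{eq:rate2} yields
\begin{equation}
|f'(s)|\le\Bigl(8L\sqrt{2\alpha\tau d^2L}\;\tau^2dL\Bigr)^{1/2}
=\sqrt8\,(2\alpha)^{1/4}\,d\,(\tau L)^{5/4}\le4d\,(\tau L)^{5/4}.
\end{equation}
Hence $S(\tau X,Y')\le S(\tau X',Y')+4d(\tau L)^{5/4}$. The same argument applied
to $S(Y'+sG',\tau X)$ gives $S(\tau X,Y)\le S(\tau X,Y')+4d(\tau L)^{5/4}$.
Finally, we bound $S(\tau X',Y')$ by~\eqref{eq:general}.
\end{proof}

\section{Outer Bound for the Entanglement-Assisted Beamsplitter Channel}
\label{sec:outer}

We first fix the communication model. Alice shares an arbitrary state with
Charlie, whose share is $T_A$. Independently, Bob shares an arbitrary state with
Charlie, whose share is $T_B$. The senders hold independent uniform messages $M_1$
and $M_2$. Each applies a message-dependent channel to his or her own share,
producing $n$ modes $A'$ and $B'$, respectively. Averaged over the messages, the
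total photon numbers of $A'$ and $B'$ are at most $nN_a$ and $nN_b$. The modes pass
pairwise through~\eqref{eq:bs}, giving outputs $C$ and $E$, and Charlie measures
$CT_AT_B$. A rate pair $(R_1,R_2)$ is achievable if a sequence of such codes
attains it with vanishing average error probability. An unassisted code is one
without shared states. There is no feedback, and the senders share no entanglement
with each other.

For the rest of the paper we abbreviate
\begin{equation}
\theta\equiv\sqrt{\frac{\eta}{1-\eta}},\qquad N\equiv N_a+N_b .
\end{equation}
We use the bound $H\le ng(N')$ for $n$ modes with at most $nN'$ photons on
average, and the following three published inequalities. States in (i) and (ii)
have finite mean photon number, and $h$ denotes differential entropy.

\begin{enumerate}
\item[(i)] \emph{Linear entropy power inequality}~\cite{KS14,DT18}. For independent
$n$-mode inputs to~\eqref{eq:bs}, $H(E)\ge(1-\eta)H(A')+\eta H(B')$.

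\item[(ii)] \emph{Wehrl entropy at fixed von Neumann entropy}~\cite{DP18}. Let
$Z\in\mathbb C^n=\R^{2n}$ have the Husimi density $\langle z|\sigma|z\rangle/\pi^n$
of an $n$-mode state $\sigma$. If $H(\sigma)\ge ng(N_0)$, then
$h(Z)\ge n\ln[\pi e(N_0+1)]$. The case $N_0=0$ is Lieb's theorem~\cite{Lieb78}.

\item[(iii)] \emph{Dimensional form of Talagrand's inequality}~\cite{Tal96,BGG18}.
Let $Z\in\R^d$ have a density and a finite second moment. There is a coupling of
$Z$ with a centered Gaussian $G$ of covariance $vI$ such that
\[
\E|Z-G|^2\le\E|Z|^2+dv-2dv\,e^{[h(Z)-h(G)]/d}.
\]
In particular, $\E|Z-G|^2\le\E|Z|^2-dv$ whenever $h(Z)\ge h(G)$.
\end{enumerate}

The first step replaces the beamsplitter by the commuting interaction of
Section~\ref{sec:phase}. The error per mode is of order $\eta\ln(1/\eta)$,
uniformly in the blocklength.

\begin{lemma}[Reduction to a Bilinear Phase]\label{lem:husimi}
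Let $\ket\phi^{AA'}$ and $\ket\psi^{BB'}$ be pure states whose marginals $\rho^{A'}$
and $\sigma^{B'}$ on $n$ modes have at most $nN_a$ and $nN_b$ photons on average.
Let $Z_a$ and $Z_b$ be independent samples from their Husimi densities, and put
$X\equiv(\operatorname{Im}Z_a,-\operatorname{Re}Z_a)$ and
$Y\equiv(\operatorname{Re}Z_b,\operatorname{Im}Z_b)$. After the beamsplitters act
on $\ket\phi\otimes\ket\psi$,
\begin{equation}
H(BC)\le S(2\theta X,Y)+2n\,g\bigl(\theta^2(N+1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We compare the actual experiment with an auxiliary one. Give Alice $n$ additional
modes $\hat u_j$ and Bob $n$ additional modes $\hat w_j$, all in the vacuum. Define
\begin{equation}
\hat z_{a,j}\equiv\hat a_j+\hat u_j^\dagger,\qquad
\hat z_{b,j}\equiv\hat b_j+\hat w_j^\dagger .
\end{equation}
These are the commuting normal operators that heterodyne detection measures, and
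their joint distribution is that of $(Z_a,Z_b)$. In place of the beamsplitters,
apply the unitary
\begin{equation}
\hat V\equiv\exp\Bigl\{\theta\sum_j\bigl(\hat z_{b,j}^\dagger\hat z_{a,j}
-\hat z_{a,j}^\dagger\hat z_{b,j}\bigr)\Bigr\}.
\end{equation}
As a function of $\hat z_a$ and $\hat z_b$, this unitary equals
$e^{2i\theta X\cdot Y}$. The map $f\mapsto f(\hat z_a)\ket\phi\ket0$ is an isometry
from $L^2$ of Alice's Husimi distribution into her systems, and similarly for Bob.
Let $C'$ and $W$ denote the modes $\hat b_j$ and $\hat w_j$ after $\hat V$ has
acted. Then the entanglement between the two sides is
\begin{equation}
H(BC'W)=S(2\theta X,Y).
\label{eq:aux}
\end{equation}

The commutator series for the Heisenberg evolution stops after one term:
\begin{align}
\hat V^\dagger\hat w_j\hat V&=\hat w_j-\theta\hat z_{a,j}^\dagger,
\label{eq:w}\\
\hat V^\dagger\hat b_j\hat V&=\hat b_j+\theta\hat a_j+\theta\hat u_j^\dagger
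=\sqrt{1+\theta^2}\,\hat c_j+\theta\hat u_j^\dagger .
\label{eq:amp}
\end{align}
By~\eqref{eq:w}, the system $W$ has $\theta^2\E|Z_a|^2\le n\theta^2(N_a+1)$ photons
on average. By~\eqref{eq:amp}, the state of $BC'$ coincides with the state obtained
from the actual output $BC$ by sending $C$ through quantum-limited amplifiers of
gain $1+\theta^2$. The environment $F$ of these amplifiers has the output modes
$\sqrt{1+\theta^2}\,\hat u_j+\theta\hat c_j^\dagger$. Since $C$ has at most $nN$
photons on average, $F$ has at most $n\theta^2(N+1)$. The map $C\to C'F$ is an
isometry, so subadditivity and the Araki-Lieb inequality give
\begin{equation}
H(BC)\le H(BC')+H(F)\le H(BC'W)+H(W)+H(F).
\end{equation}
The claim follows from~\eqref{eq:aux} and the two photon-number bounds.
\end{proof}

\begin{theorem}[Outer Bound]\label{thm:outer}
Let $0<\eta<1$ and $0\le N_0\le N_b$. Suppose that $(R_1,R_2)$ is achievable with
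entanglement assistance and $R_2\ge2g(N_0)$, or that it is achievable without
assistance and $R_2\ge g(N_0)$. Then
\begin{align}
R_1&\le2\kappa\theta\sqrt{(N_a+1)(N_b+1)}+\Delta,\label{eq:outer1}\\
R_1&\le2\kappa\theta\sqrt{N_a(N_b-N_0)}+16\,[\theta(N+1)]^{5/4}+\Delta,
\label{eq:outer2}
\end{align}
where $\Delta\equiv2g\bigl(\theta^2(N+1)\bigr)+\eta\,g(N_a)$.
\end{theorem}

\begin{proof}
We may assume that $T_A$ and $T_B$ are finite dimensional. Indeed, Charlie can
truncate them by local channels, which changes the error probability by an
arbitrarily small amount and leaves the channel inputs unchanged. All entropies
below are then finite. Let $\rho^{A'}$ and $\sigma^{B'}$ be the inputs averaged
over the messages, with purifying systems $A$ and $B$.

We begin with the standard converse argument of Ref.~\cite{HDW08}. Fano's
inequality and the Holevo bound give $nR_i\le I(M_i;CT_AT_B)+o(n)$. Since $M_1$ is
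independent of $T_A$,
\begin{align}
I(M_1;CT_AT_B)&=I(M_1;CT_B|T_A)\\
&\le I(M_1T_A;CT_B)\\
&\le I(A;BC)\\
&=H(BC)+H(\rho)-H(E)\\
&\le H(BC)+n\eta\,g(N_a).\label{eq:alice}
\end{align}
The second inequality is data processing: the systems $M_1T_A$ and $T_B$ extend
$\rho$ and $\sigma$, so they arise from channels acting on $A$ and $B$. The last
equality uses the purity of $ABCE$, and the last inequality follows from~(i).
Combining~\eqref{eq:alice} with Lemma~\ref{lem:husimi} gives
\begin{equation}
nR_1\le S(2\theta X,Y)+n\Delta+o(n).
\label{eq:R1S}
\end{equation}
The Husimi samples satisfy $\E|X|^2\le n(N_a+1)$ and $\E|Y|^2\le n(N_b+1)$.
Thus~\eqref{eq:outer1} follows from~\eqref{eq:general}.

We now use Bob's rate. The systems $CT_A$ are produced from $B'$ and from systems
independent of $M_2B'T_B$, and $M_2$ is independent of $T_B$. Therefore
\begin{equation}
I(M_2;CT_AT_B)\le I(M_2;B'T_B)\le I(M_2T_B;B')\le2H(\sigma).
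\end{equation}
Without assistance, the same quantity is at most $I(M_2;B')\le H(\sigma)$. In both
cases the hypothesis on $R_2$ implies that $H(\sigma)\ge ng(N_0')$ for some
nonnegative $N_0'=N_0-o(1)$.

Apply (ii) and (iii) to $Y$ with $d=2n$ and $v=(N_0'+1)/2$. The Gaussian in (iii)
has entropy $n\ln[\pi e(N_0'+1)]\le h(Y)$. We obtain a decomposition $Y=Y'+G'$ with
\begin{equation}
\E|Y'|^2\le n(N_b+1)-n(N_0'+1)=n(N_b-N_0').
\end{equation}
The same argument with $v=1/2$ gives $X=X'+G$ with $\E|X'|^2\le nN_a$. We choose the
two couplings independently. Theorem~\ref{thm:removal} applies with $\tau=2\theta$
and $L=(N+1)/2$, and it yields
\begin{equation}
S(2\theta X,Y)\le2\kappa\theta\,n\sqrt{N_a(N_b-N_0')}+16n\,[\theta(N+1)]^{5/4}.
\end{equation}
Inserting this in~\eqref{eq:R1S} and letting $n\to\infty$ proves~\eqref{eq:outer2}.
\end{proof}

\section{Burst Coding for the Weakly Coupled Sender}
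\label{sec:burst}

We now show that the beamsplitter can realize any finitely supported bilinear
phase. Alice sends bright coherent states, and Bob sends one fixed superposition of
bright coherent states. They do so in a small set of modes that is fixed in
advance, and Bob uses the remaining modes for his own message.

\begin{theorem}[Burst Coding]\label{thm:burst}
Fix $N_a>0$, $0\le N_0<N_b$, and $r<2\kappa\sqrt{N_a(N_b-N_0)}$ with $r\ge0$. For all
sufficiently small $\eta$, the pair $(r\sqrt\eta,\,g(N_0))$ is achievable without
assistance. The pair $(r\sqrt\eta,\,2g(N_0))$ is achievable with entanglement shared
only between Bob and Charlie.
\end{theorem}

\begin{proof}
By~\eqref{eq:kappa}, we can choose finitely supported $X,Y\in\R^d$, together with
$N_1>N_0$ and $N'>0$, such that $N_1+N'<N_b$ and
\begin{equation}
r<2\sqrt{N_aN'}\,\frac{S(X,Y)}{\sqrt{\E|X|^2\,\E|Y|^2}} .
\label{eq:choice}
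\end{equation}
These choices stay fixed as $\eta\to0$. A burst occupies $d$ modes, and we use $t$
bursts per channel use. Define $t$ and the amplitudes $\gamma,\beta>0$ by
\begin{equation}
t\equiv\frac{2\sqrt{\eta(1-\eta)N_aN'}}{\sqrt{\E|X|^2\,\E|Y|^2}},\qquad
t\gamma^2\,\E|X|^2=N_a,\qquad t\beta^2\,\E|Y|^2=N'.
\end{equation}
Then $\gamma$ and $\beta$ are of order $\eta^{-1/4}$, and
\begin{equation}
2\sqrt{\eta(1-\eta)}\,\gamma\beta=1.
\label{eq:unit}
\end{equation}

In each burst, Alice sends a coherent state $\ket{\gamma x}$ with $x$ in the support
of $X$. Bob sends the normalization of $\sum_y\sqrt{q(y)}\ket{i\beta y}$. Distinct
terms in this sum have overlap $e^{-\beta^2|y-y'|^2/2}$. Hence the normalizing factor
tends to one, and Bob's mean photon number in a burst is $\beta^2\E|Y|^2+o(1)$.

The beamsplitters map $\ket{\gamma x}\ket{i\beta y}$ to
\begin{equation}
\ket{\sqrt\eta\,\gamma x+i\sqrt{1-\eta}\,\beta y}^{C}
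\ket{-\sqrt{1-\eta}\,\gamma x+i\sqrt\eta\,\beta y}^{E}.
\label{eq:coh}
\end{equation}
For real vectors $u$ and $w$, the displacement operators satisfy
\begin{equation}
\ket{u+iw}=e^{-iu\cdot w}D(iw)\ket u=e^{iu\cdot w}D(u)\ket{iw}.
\end{equation}
We use the first form for $C$ and the second for $E$. By~\eqref{eq:unit}, each
contributes a phase $e^{-ix\cdot y/2}$. The states $\ket{\sqrt\eta\,\gamma x}$ and
$\ket{i\sqrt\eta\,\beta y}$ are within $O(\eta^{1/4})$ of the vacuum. Thus
\eqref{eq:coh} is within $O(\eta^{1/4})$ in norm of
\begin{equation}
e^{-ix\cdot y}\ket{i\sqrt{1-\eta}\,\beta y}^C\ket{-\sqrt{1-\eta}\,\gamma x}^E .
\end{equation}
The second factor does not depend on $y$, and the finitely many vectors in the first
factor are asymptotically orthonormal. Charlie applies a channel that maps their
orthonormalizations to $\ket y$ and maps the orthogonal complement to an error flag.
His state given $x$ then converges in trace norm to the complex conjugate of the
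state $\psi_x$ in~\eqref{eq:S}.

We have obtained a classical-quantum channel with a fixed finite alphabet and a
fixed finite output dimension. By continuity, its Holevo information for the input
law $p$ tends to $S(X,Y)$. The Holevo-Schumacher-Westmoreland theorem with an input
cost~\cite{Hol12} gives Alice the rate $t\,(S(X,Y)-o(1))$ within her budget.
By~\eqref{eq:choice}, this exceeds $r\sqrt\eta$ for small $\eta$.

In the remaining fraction $1-td\to1$ of the modes, Alice sends the vacuum. Bob then
sees a pure-loss channel of transmissivity $1-\eta$, on which he spends $N_1$ photons
per mode. His total expenditure per channel use is at most $N_1+N'+o(1)<N_b$. In these
modes he achieves $g((1-\eta)N_1)$ without assistance~\cite{GGLMSY04}, and
$g(N_1)+g((1-\eta)N_1)-g(\eta N_1)$ with assistance~\cite{HW01,Hol12}. His overall
rate therefore tends to $g(N_1)>g(N_0)$ or to $2g(N_1)>2g(N_0)$, respectively.
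\end{proof}

\section{The Square-Root Law}
\label{sec:law}

Let $C_{\mathrm{ea}}(\eta,R)$ be the supremum of the rates $R_1$ for which $(R_1,R)$
is achievable with entanglement assistance. Let $C(\eta,R)$ be the corresponding
unassisted quantity. The two preceding sections combine to give our main result.

\begin{theorem}[Square-Root Law]\label{thm:main}
For fixed $N_a>0$ and $0\le N_0<N_b$,
\begin{equation}
\lim_{\eta\to0}\frac{C_{\mathrm{ea}}(\eta,2g(N_0))}{\sqrt\eta}
=\lim_{\eta\to0}\frac{C(\eta,g(N_0))}{\sqrt\eta}
=2\kappa\sqrt{N_a(N_b-N_0)},
\end{equation}
where $\kappa$ is defined by~\eqref{eq:kappa} and satisfies
$1.1246<\kappa<1.3255$.
\end{theorem}

\begin{proof}
As $\eta\to0$, we have $\theta/\sqrt\eta\to1$, while the last two terms
in~\eqref{eq:outer2} are $O(\eta^{5/8})$. This bounds both upper limits.
Theorem~\ref{thm:burst} bounds both lower limits, and Theorem~\ref{thm:kappa}
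gives the bounds on $\kappa$.
\end{proof}

\medskip
Taking $N_0=0$ shows that $C_{\mathrm{ea}}(\eta,0)/C(\eta,0)\to1$. This conclusion
does not depend on the value of $\kappa$. At leading order, Alice's entanglement
with Charlie is of no use to her. Bob's entanglement helps her only by lowering the
number of photons that his own message needs.

\subsection{Comparison with the Two-Mode Squeezed Vacuum Region}

In the region of Xu and Wilde~\cite{XW11}, Alice's rate is at most
\begin{equation}
R_{\mathrm{XW}}(\eta)\equiv g(N_a)+g(\nu_+)+g(\nu_-)
-g\bigl((1-\eta)N_a+\eta N_b\bigr),
\end{equation}
where the symplectic eigenvalues of the state on $BC$ are
\begin{equation}
2\nu_\pm+1=\sqrt{1+2\eta(2N_aN_b+N_a+N_b)+\eta^2(N_a-N_b)^2}\pm\eta|N_a-N_b| .
\end{equation}

\begin{corollary}\label{cor:xw}
For fixed $N_a,N_b>0$, the unassisted capacity satisfies
$C(\eta,0)/R_{\mathrm{XW}}(\eta)\to\infty$ as $\eta\to0$. In particular, for small
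$\eta$ the Xu-Wilde region is not the entanglement-assisted capacity region, and it
does not contain the unassisted capacity region.
\end{corollary}

\begin{proof}
Up to $O(\eta^2)$, the numbers $\nu_\pm$ are $\eta N_a(N_b+1)$ and $\eta N_b(N_a+1)$
in some order. Since $g(\nu)=\nu\ln(1/\nu)+O(\nu)$ for small $\nu$,
\begin{equation}
R_{\mathrm{XW}}(\eta)=(2N_aN_b+N_a+N_b)\,\eta\ln(1/\eta)+O(\eta)=o(\sqrt\eta).
\end{equation}
The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\medskip
The outer bound explains this failure. With two-mode squeezed vacua in every mode,
both inputs are thermal. Their Husimi samples are then isotropic Gaussians, which
Theorem~\ref{thm:removal} removes entirely. The same states do much better at a low
duty cycle. For $N_a=N_b=10$ and $\eta=10^{-6}$, we have $R_{\mathrm{XW}}\approx0.0022$.
Using the same strategy with $666$ photons per sender in a fraction $10/666$ of the
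modes gives Alice the rate $0.0225$. The bound~\eqref{eq:outer1} with $\kappa\le\alpha$
shows that no code exceeds $0.030$. By contrast, letting Charlie undo the beamsplitter
gives only the bound $2g(10)\approx6.7$.

\section{Conclusion}

We have found the leading behavior of the capacity region of the lossless beamsplitter
multiple access channel when one sender is weakly coupled. Her capacity scales with the
amplitude transmissivity $\sqrt\eta$ and with the geometric mean of two photon numbers:
her own budget, and the part of the other sender's budget that his message leaves
unused. One constant governs both the assisted and the unassisted problem.

The main open question is the value of that constant. Our bounds on $\kappa$ differ by
less than $18\%$, and we do not know whether Gaussian vectors attain the supremum
in~\eqref{eq:kappa}. Our codes also rely on synchronized bursts whose peak photon number
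grows like $\eta^{-1/2}$, and on a lossless path from the beamsplitter to the receiver.
It would be useful to know the capacity under a peak constraint, or with additional loss
that vanishes together with $\eta$.

\appendix
\section{Appendix}
\label{sec:appendix}

\begin{proof}[Proof of the Entangling Rate Lemma]
Let $p$ and $q$ now denote the probabilities on $\Omega$ and $\Omega'$, which we may take
to be strictly positive. Consider
\begin{equation}
\ket{\Psi(s)}\equiv\sum_{\omega,\omega'}\sqrt{p(\omega)q(\omega')}\,
e^{i(U_0(\omega)+sU(\omega))\cdot V(\omega')}\ket\omega\ket{\omega'},
\end{equation}
and let $\varrho$ be its reduced state on the first factor. We regard the components
$U_k$ and $V_k$ as diagonal operators, so that
$\partial_s\ket\Psi=i\sum_kU_k\otimes V_k\ket\Psi$. The matrix $\varrho$ is real analytic
in $s$. Its entropy $f$ is therefore continuous, and its rank is locally constant away
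from finitely many points of $[0,1]$. At all other points $f$ is differentiable with
$f'=-\Tr\{\varrho'\ln\varrho\}$, where the logarithm is taken on the support.

Fix such a point, and write the Schmidt decomposition
$\ket\Psi=\sum_j\sqrt{\lambda_j}\ket{u_j}\ket{v_j}$ with all $\lambda_j>0$. Let
$U_{jl}\in\mathbb C^d$ have components $\langle u_j|U_k|u_l\rangle$, and let $V_{jl}$
have components $\langle v_j|V_k|v_l\rangle$. The dot product below is bilinear. We have
\begin{align}
f'&=2\sum_{j,l}\sqrt{\lambda_j\lambda_l}\,\ln\lambda_j\,
\operatorname{Im}(U_{jl}\cdot V_{jl})\\
&=\sum_{j,l}\sqrt{\lambda_j\lambda_l}\,\ell_{jl}\operatorname{Im}(U_{jl}\cdot V_{jl}),
\qquad\ell_{jl}\equiv\ln\frac{\lambda_j}{\lambda_l}.\label{eq:deriv}
\end{align}
The second equality holds because exchanging $j$ and $l$ conjugates
$U_{jl}\cdot V_{jl}$. The diagonal of $\varrho$ is $p$, and the diagonal of the other
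reduced state is $q$. Hence
\begin{equation}
\sum_{j,l}\frac{\lambda_j+\lambda_l}2|U_{jl}|^2\le\E|U|^2,\qquad
\sum_{j,l}\frac{\lambda_j+\lambda_l}2|V_{jl}|^2\le\E|V|^2 .
\label{eq:moments}
\end{equation}
We also have the identity
\begin{equation}
\sqrt{\lambda_j\lambda_l}=\frac{\lambda_j+\lambda_l}{2\cosh(\ell_{jl}/2)} .
\label{eq:cosh}
\end{equation}
It implies $\sqrt{\lambda_j\lambda_l}\,|\ell_{jl}|\le\alpha(\lambda_j+\lambda_l)/2$.
The Cauchy-Schwarz inequality applied to~\eqref{eq:deriv}, together
with~\eqref{eq:moments}, now proves~\eqref{eq:rate1}.

To prove~\eqref{eq:rate2}, we distribute the weights unevenly. Since
$\ell^2\le8\cosh(\ell/2)$ for all real $\ell$, Eqs.~\eqref{eq:deriv}--\eqref{eq:cosh} give
\begin{equation}
|f'|^2\le\Bigl(\sum_{j,l}\sqrt{\lambda_j\lambda_l}\,|U_{jl}|^2\Bigr)
\Bigl(\sum_{j,l}\sqrt{\lambda_j\lambda_l}\,\ell_{jl}^2|V_{jl}|^2\Bigr)
\le8P\,\E|V|^2,
\label{eq:uneven}
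\end{equation}
where $P$ denotes the first factor. We can rewrite it as
\begin{equation}
P=\sum_k\Tr\{\sqrt\varrho\,U_k\sqrt\varrho\,U_k\}
=\sum_{\omega,\tilde\omega}\pi(\omega,\tilde\omega)\,U(\omega)\cdot U(\tilde\omega),
\qquad
\pi(\omega,\tilde\omega)\equiv\bigl|\langle\omega|\sqrt\varrho|\tilde\omega\rangle\bigr|^2 .
\end{equation}
Both marginals of the distribution $\pi$ equal $p$. To sample from it, draw
$\tilde\omega$ from $p$, prepare the pure state
$\sqrt\varrho\ket{\tilde\omega}/\sqrt{p(\tilde\omega)}$, and measure in the basis
$\{\ket\omega\}$. The average prepared state is $\varrho$, so the Holevo bound gives
\begin{equation}
I(\omega;\tilde\omega)_\pi\le H(\varrho)=f .
\end{equation}

Let $m(\tilde\omega)$ be the conditional mean of $U(\omega)$ given $\tilde\omega$. As in
Ref.~\cite{BG99}, the variational formula for relative entropy and the sub-Gaussian
hypothesis imply
\begin{equation}
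u\cdot m(\tilde\omega)\le D\bigl(\pi(\cdot|\tilde\omega)\,\|\,p\bigr)+\frac v2|u|^2
\qquad\text{for all }u\in\R^d.
\end{equation}
Choosing $u=m(\tilde\omega)/v$ and averaging over $\tilde\omega$ gives
$\E|m|^2\le2v\,I(\omega;\tilde\omega)_\pi\le2vf$. Therefore
\begin{equation}
P=\E\bigl[U(\tilde\omega)\cdot m(\tilde\omega)\bigr]\le\sqrt{dv\cdot2vf}=v\sqrt{2df}.
\end{equation}
Substituting this in~\eqref{eq:uneven} proves~\eqref{eq:rate2}.
\end{proof}

\end{document}
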